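\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\foralls}{\forall^*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\infl}{\mathsf{infl}}
\newcommand{\knows}{\mathsf{knows}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\cor}{\operatorname{cor}}

\title{Quantified Markov Logic Networks without Auxiliary Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantified Markov Logic Networks (QMLNs) can weigh statistics such as
\emph{``the largest proportion of people known by one person''}. They can be
translated into ordinary MLNs by adding predicates. We ask how well an MLN can
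imitate them when nothing may be added to the vocabulary. On $n$ elements,
formulas with $O(\varepsilon^{-2}\log n)$ variables suffice to reproduce any
fixed QMLN statistic within $\varepsilon$. Our main result is that this is
optimal up to a constant factor, already for the statistic above, for every
small $\varepsilon$ and all large $n$. The lower bound allows arbitrary
first-order formulas and arbitrary real weights. We also show that the
dependence on $n$ disappears on a subgraph-closed class of networks exactly
when the class is nowhere dense.
\end{abstract}

\section{Introduction}

A Markov Logic Network (MLN)~\cite{RD06} scores a possible world by a weighted
count of the true groundings of first-order formulas. Each of its statistics is
therefore an average whose argument is a classical formula.
Guti\'errez-Basulto, Jung and Ku\v{z}elka~\cite{GJK18} introduced
\emph{Quantified MLNs (QMLNs)}, in which an averaging quantifier $\foralls$
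may also occur inside $\exists$ and $\forall$, now read as maximum and minimum.
Their leading example is the \emph{influencer sentence}
\[
  \infl \;=\; \exists x\,\foralls y\colon \knows(x,y),
\]
whose statistic is the maximum out-degree divided by the domain size. They
remark that MLNs cannot express it directly, and they give a translation into
MLNs that uses fresh predicates for linear orders and injections.

Fresh predicates are never observed in the data. A model that uses them is no
longer an exponential family over the observed worlds by construction, and it
tells us nothing about how much the ordinary statistics of those worlds reveal
about the new ones. This raises a question that, to our knowledge, has not been
considered: \emph{how complex must an MLN over the original vocabulary be in
order to approximate a given QMLN?} We measure complexity by the number of
variables per formula, which controls the size of the grounding and is the usual
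parameter in lifted inference.

One approach is to estimate each average from a random sample, at the cost of
one variable per sampled element. It is far from clear that this is best. An MLN
may combine its formulas with very large weights of both signs, and may thus
evaluate polynomials that no sampling procedure computes. For instance, $|t|$
can be approximated on $[-1,1]$ within $\varepsilon$ in degree
$O(1/\varepsilon)$, whereas estimating the bias of a coin takes on the order of
$1/\varepsilon^2$ tosses. Formulas may also reuse their variables to any
quantifier depth. We show that, for influencers, all of this saves at most a
constant factor.

\medskip\noindent\textbf{Objective and Contributions.}
Let $k_\alpha(n,\varepsilon)$ be the least number of variables with which an MLN
over the vocabulary of $\alpha$ reproduces the statistic of $\alpha$ within
$\varepsilon$ on all worlds of size $n$. We prove $(i)$~that
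$k_\alpha(n,\varepsilon)=O(\varepsilon^{-2}\log n)$ for every quantified
sentence $\alpha$, and $(ii)$~our main result, that
\[
  k_{\infl}(n,\varepsilon)=\Theta(\varepsilon^{-2}\log n)
\]
whenever $\varepsilon$ is small and
$\log n\ge\exp(C(\log\log\frac1\varepsilon)^2)$, with $C$ an absolute constant.
This range includes every inverse polylogarithmic $\varepsilon$. Equivalently,
matching the distribution of the QMLN $\{(\infl,w)\}$ within a factor of two
takes $\Theta(w^2\log n)$ variables in the corresponding range of $w$. For
$\varepsilon$ as small as a suitable power of $n$, we get the same lower bound
with any exponent below~$2$. Finally, $(iii)$~we prove a dichotomy for
subgraph-closed classes of networks. On nowhere dense classes the number of
variables is independent of $n$, and on all others the full lower bound holds.

\smallskip\noindent\textbf{Outline of the Paper.}
Section~\ref{sec:back} fixes notation. Section~\ref{sec:obs} relates $k_\alpha$
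to distributions, relational marginals and polynomials. Section~\ref{sec:upper}
contains the upper bound. For the lower bound, Section~\ref{sec:hard} constructs
a combinatorial problem that is hard for polynomials, and
Section~\ref{sec:lower} turns it into a family of networks.
Section~\ref{sec:sparse} treats sparse networks. Related work and open questions
are in Sections~\ref{sec:rel} and~\ref{sec:con}.

\section{Background and Notation}\label{sec:back}

We write $[N]=\{1,\dots,N\}$ and $(t)_j=t(t-1)\cdots(t-j+1)$, and $\log$ is the
binary logarithm. The domain $\Delta$ has $n\ge2$ elements, and a \emph{world}
$\omega$ is a relational structure on $\Delta$. First-order formulas may use
equality. They contain no constants, since otherwise grounding would remove all
variables.

\subsection{MLNs and QMLNs}

An MLN $\Psi$ is a finite set of first-order formulas with real weights,
possibly together with hard constraints. Its \emph{score} is
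\[
  E_\Psi(\omega)=\sum_{(\varphi,w)\in\Psi} w\cdot\#(\varphi,\omega),
\]
where $\#(\varphi,\omega)$ counts the assignments to the free variables of
$\varphi$ that satisfy it in $\omega$. The distribution $p_\Psi$ is proportional
to $\exp(E_\Psi)$ on the worlds that satisfy the hard constraints. We say that
$\Psi$ \emph{has $k$ variables} if each of its formulas uses at most $k$
variable names, free or bound. Names may be reused.

A \emph{quantified sentence}~\cite{GJK18} has the form
$\alpha=Q_1x_1\cdots Q_mx_m\colon\varphi(x_1,\dots,x_m)$, with $\varphi$
first-order and $Q_i\in\{\exists,\forall,\foralls\}$. Given $\omega$, define
$f_i\colon\Delta^i\to[0,1]$ as follows. The function $f_m$ is the indicator of
$\varphi$. The value $f_{i-1}(\mathbf a)$ is the maximum, the minimum or the
average of $f_i(\mathbf a,a)$ over $a\in\Delta$, according as $Q_i$ is
$\exists$, $\forall$ or $\foralls$. The \emph{statistic} of $\alpha$ is
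$Q_\omega(\alpha)=f_0$. A QMLN $\Phi$ consists of weighted quantified sentences
and first-order hard constraints. Its distribution $p_\Phi$ is defined as above
from the score $\sum_{(\alpha,w)\in\Phi}w\,Q_\omega(\alpha)$.

\subsection{Approximation over the Same Vocabulary}

\begin{definition}
For a quantified sentence $\alpha$, let $k_\alpha(n,\varepsilon)$ be the least
$k\ge1$ for which some MLN $\Psi$ with $k$ variables, over the vocabulary of
$\alpha$, satisfies $|E_\Psi(\omega)-Q_\omega(\alpha)|\le\varepsilon$ for all
worlds $\omega$ of size $n$.
\end{definition}

The formulas of $\Psi$, their number and their weights may depend on $n$ and
$\varepsilon$ in any way. The scores of $k$-variable MLNs on a fixed domain form
a vector space $V_k$. It contains the constants, because a tautology can be
given any weight.

\section{Initial Observations}\label{sec:obs}

\subsection{Distributions and Relational Marginals}

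Say that $\Psi$ \emph{$\delta$-approximates} $\Phi$ on $\Delta$ if
$e^{-\delta}p_\Phi(\omega)\le p_\Psi(\omega)\le e^{\delta}p_\Phi(\omega)$ for
every world. This guarantees that every query, under any evidence, is answered
within a factor $e^{2\delta}$.

\begin{proposition}\label{prop:dist}
For real $w\neq0$, the least number of variables of an MLN over the same
vocabulary that $\delta$-approximates $\{(\alpha,w)\}$ lies between
$k_\alpha(n,\delta/|w|)$ and $k_\alpha(n,\delta/(2|w|))$.
\end{proposition}
\begin{proof}
An approximating MLN gives every world positive probability, so its hard
constraints are vacuous. Taking logarithms shows that $E_\Psi-wQ(\alpha)$ is
within $\delta$ of a constant. We subtract this constant and divide by $w$.
Conversely, if two scores differ everywhere by at most $\delta/2$, then so do
the logarithms of their normalization constants.
\end{proof}

The \emph{$k$-variable relational marginals} of a distribution on worlds are the
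expectations of $\#(\varphi,\omega)$ for all formulas $\varphi$ with $k$
variables, cf.~\cite{KWDS18}. The number $k_\alpha$ also measures how far these
marginals determine the marginal of $\alpha$.

\begin{proposition}\label{prop:dual}
For $k\ge1$, we have $k_\alpha(n,\varepsilon)>k$ if and only if there are two
distributions on worlds of size $n$ with the same $k$-variable relational
marginals whose expectations of $Q_\omega(\alpha)$ differ by more than
$2\varepsilon$.
\end{proposition}
\begin{proof}
By linear programming duality, the uniform distance from $Q(\alpha)$ to $V_k$ is
the maximum of $\sum_\omega\psi(\omega)Q_\omega(\alpha)$ over all $\psi\perp V_k$
with $\|\psi\|_1\le1$. Since $V_k$ contains the constants, these $\psi$ are
exactly the functions $(p-p')/2$ for distributions $p,p'$ that agree on $V_k$.
\end{proof}

\subsection{MLNs as Polynomials}

Let $\omega$ be a world over $\{\knows\}$, and let $a_1,\dots,a_t$ be distinct
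elements without loops. For $\mathbf m\in\mathbb N^t$, let $\omega[\mathbf m]$
be obtained by replacing each $a_i$ with $m_i$ pairwise non-adjacent copies,
which inherit the edges of $a_i$.

\begin{lemma}\label{lem:twins}
For every MLN $\Psi$ with $k$ variables there is a polynomial $P$ of degree at
most $k$ such that $E_\Psi(\omega[\mathbf m])=P(\mathbf m)$ whenever all
$m_i\ge k$.
\end{lemma}
\begin{proof}
The \emph{pattern} of an assignment records which variables have equal values,
and from which element of $\omega$ each value originates. We claim that the
truth of a $k$-variable formula depends only on the pattern of its free
variables, and not on $\mathbf m$. This is clear for atoms and connectives. A
formula $\exists x\,\psi$ has at most $k-1$ free variables, so each $a_i$ has an
unused copy. Hence the patterns obtainable by assigning $x$ do not depend on
$\mathbf m$, and the claim follows by induction. The number of assignments with
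a given pattern is a product $\prod_i(m_i)_{j_i}$ with $\sum_ij_i\le k$.
\end{proof}

As a first consequence, exact representation needs linearly many variables.

\begin{proposition}\label{prop:exact}
$k_{\infl}(n,0)>(n-2)/4$.
\end{proposition}
\begin{proof}
Let one person know $t$ people, and let a second person know the remaining
$n-2-t$. An exact $k$-variable MLN gives a polynomial of degree at most $k$ that
equals $\max(t,n-2-t)$ at all integers $k\le t\le n-2-k$. If $4k\le n-2$, it
agrees with $n-2-t$ at $t=k,\dots,2k$, and hence everywhere. This is false at
$t=n-2-k$.
\end{proof}

\section{A Translation by Sampling}\label{sec:upper}

\paragraph{Overview.} We let every $\foralls$ range over one common sample, and
average over the sample at the very end. A union bound ensures that $\exists$
and $\forall$ gain little from seeing the sample in advance. This is the
argument by which Babai moves Arthur's turn before Merlin's~\cite{Bab85}.

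\paragraph{The Formulas.} Let $\alpha$ have a prefix of length $m\ge1$ and use
$v$ variables in all. For $S=(s_1,\dots,s_\ell)\in\Delta^\ell$, define $f_i^S$
like $f_i$, but take every average over $s_1,\dots,s_\ell$. Maxima and minima
still range over $\Delta$. All values of $f_i^S$ are multiples of $\ell^{-m}$.

For each $c\in\{\ell^{-m},2\ell^{-m},\dots,1\}$, the condition
$f_i^S(x_1,\dots,x_i)\ge c$ is expressed by a first-order formula
$\theta_{i,c}$, with fresh free variables $z_1,\dots,z_\ell$ standing for $S$.
Indeed, take $\theta_{m,c}=\varphi$. If $Q_i$ is classical, take
$\theta_{i-1,c}=Q_ix_i\,\theta_{i,c}$. If $Q_i=\foralls$, then $\theta_{i-1,c}$
is a Boolean combination of the formulas $\theta_{i,c'}[x_i/z_j]$. These formulas
have $v+\ell$ variables and do not depend on the world or its size. By
conjoining $z_j=z_j$ we ensure that every $z_j$ occurs.

Let $\Psi_\ell$ give each $\theta_{0,c}$ the weight $\ell^{-m}n^{-\ell}$. Then
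$E_{\Psi_\ell}(\omega)=\E_S f_0^S$ for uniformly random $S$.

\paragraph{Correctness.} Put
\[
  \dev_i(S)=\max_{\mathbf a\in\Delta^{i-1}}
  \Big|\frac1\ell\sum_{j=1}^{\ell}f_i(\mathbf a,s_j)
      -\frac1n\sum_{a\in\Delta}f_i(\mathbf a,a)\Big|.
\]
Maxima, minima and averages do not increase uniform distances. Downward
induction therefore gives
\begin{equation}\label{eq:dev}
  \|f_i^S-f_i\|_\infty\le\sum_{j>i}\dev_j(S).
\end{equation}
The functions $f_i$ do not depend on $S$. By Hoeffding's lemma and the maximal
inequality for sub-Gaussian variables,
$\E\dev_i(S)\le\sqrt{\ln(2n^m)/(2\ell)}$. We obtain the following.

\begin{theorem}\label{thm:upper}
$k_\alpha(n,\varepsilon)\le v+\lceil m^2\ln(2n^m)/(2\varepsilon^2)\rceil$.
\end{theorem}

For a QMLN whose soft weights have absolute sum $W$, we can keep the hard
constraints and translate each sentence with $\varepsilon=\delta/(2W)$. For
fixed sentences, this gives a $\delta$-approximation with
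$O(1+(W/\delta)^2\log n)$ variables.

\section{A Problem of Linear Degree}\label{sec:hard}

An influencer witnesses that the maximum degree is large. By
Lemma~\ref{lem:twins}, we thus want a property that has small witnesses and
cannot be recognized by polynomials of low degree. Since the MLN may err by
$\varepsilon$, a witness must also fail badly on every negative instance.

A \emph{problem} $\Pi=(Y_0,Y_1)$ is a pair of disjoint nonempty subsets of
$\Sigma^N$, where $\Sigma$ is a finite alphabet. It has
\emph{$(h,\gamma)$-certificates} if every $x\in Y_1$ has a set $T\subseteq[N]$
of size $h$, called a certificate for $x$, such that every $x'\in Y_0$ differs
from $x$ in at least $\gamma h$ positions of $T$. A function
$p\colon\Sigma^N\to\mathbb R$ has \emph{degree at most $k$} if it is a sum of
functions of at most $k$ positions each. It \emph{separates $\Pi$ with margin
$\xi$} if $|p|\le1$ on all of $\Sigma^N$, $p\ge\xi$ on $Y_1$, and $p\le-\xi$ on
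$Y_0$.

\paragraph{Overview.} We start from the problem of reading one bit out of many.
In each round we split every symbol into secret shares and shuffle all the
shares. If a function of degree $\eta N'$ separates the new problem, of length
$N'$, then one of degree roughly $\eta^2N$ separates the old problem, of length
$N$. After enough rounds, a sufficiently small constant $\eta$ would give a
separating function of degree zero. Iterated amplification of this kind is due
to Bun and Thaler~\cite{BT17} and Sherstov~\cite{She22}. For a tight bound we
need a round that loses no logarithmic factor in $\eta$ and nearly preserves
$\gamma$.

\subsection{Two Lemmas on Polynomials}

Let $U$ be a finite set and $\bot\notin U$. A multiset $X$ over $U$ has
multiplicities $X_u$ and size $|X|$. If $|X|\le N'$, a \emph{random placement}
of $X$ is obtained by padding it with $\bot$ to length $N'$ and permuting
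uniformly. For $\mathbf m\in\mathbb N^U$, let
$M_{\mathbf m}(X)=\prod_u(X_u)_{m_u}$ and $|\mathbf m|=\sum_um_u$. The first
half of the next lemma is Ambainis's symmetrization~\cite{Amb05}.

\begin{lemma}\label{lem:growth}
Let $p\colon(U\cup\{\bot\})^{N'}\to[-1,1]$ have degree at most $k\le N'$. There
is a linear combination $P$ of the $M_{\mathbf m}$ with $|\mathbf m|\le k$ such
that, for $|X|\le N'$, $P(X)$ is the expectation of $p$ on a random placement of
$X$, and, for $|X|>N'$, $|P(X)|\le\exp(3k|X|/N')$.
\end{lemma}
\begin{proof}
The indicator of $\bot$ at a position is one minus the indicators of the other
symbols. So $p$ is a linear combination of indicators that prescribe symbols of
$U$ at $k$ or fewer positions. If such an indicator prescribes each $u$ at $m_u$
positions, its expectation is $M_{\mathbf m}(X)/(N')_{|\mathbf m|}$. This
defines $P$.

Let $t=|X|>N'$. The case $k=0$ is trivial, so let $k\ge1$. Draw $l$ of the $t$
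members of $X$ without replacement, and let $g(l)$ be the expected value of $P$
on them. The expected value of $M_{\mathbf m}$ is
$M_{\mathbf m}(X)(l)_{|\mathbf m|}/(t)_{|\mathbf m|}$. Thus $g$ is a polynomial
of degree at most $k$, with $|g|\le1$ on $\{0,\dots,N'\}$ and $g(t)=P(X)$.
Interpolating at $0,c,\dots,kc$, where $c=\lfloor N'/k\rfloor\ge N'/(2k)$, gives
\[
  |g(t)|\le\sum_{j=0}^k\frac{t^k}{c^k\,j!\,(k-j)!}
  =\frac{(2t/c)^k}{k!}\le\Big(\frac{4et}{N'}\Big)^k\le e^{3kt/N'}.\qedhere
\]
\end{proof}

The second lemma cancels a long range of factorial moments of the point mass at
$r$ by an exponentially small perturbation.

\begin{lemma}\label{lem:tau}
Let $r\ge s\ge1$ and $d\ge1$ be integers, let $0<\lambda\le1/4$, and suppose
that $d\le s^2/(81\lambda r)$. There are reals $\tau_0,\tau_1,\dots$ with
\[
  \sum_t|\tau_t|e^{\lambda t}\le\frac{8e^{-s}}{\lambda}
  \qquad\text{and}\qquad
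  \sum_t\tau_t\,(t)_j=(r)_j\quad\text{for all }s<j<d.
\]
\end{lemma}
\begin{proof}
Put $a=4\lambda$ and $\rho=s/(e^3r)$. On Laurent polynomials use the
submultiplicative norm $\|\sum_jc_ju^j\|=\sum_j|c_j|\rho^j$. Let
\[
  R(u)=\sum_{j>s}\binom rj u^j,\qquad H(u)=R(u)\,(1-a/u)^d .
\]
Then $\|R\|\le\sum_{j>s}(er\rho/j)^j\le\sum_{j>s}e^{-2j}\le e^{-2s}$. Since
$ad/\rho\le4e^3s/81\le s$, we get $\|H\|\le e^{-s}$. Write $H=H_-+H_+$, where
$H_-$ collects the negative powers of $u$, and set
\[
  G(u)=\Big(\frac{u}{u-a}\Big)^{d}H_-(u)
      =R(u)-\Big(\frac{u}{u-a}\Big)^{d}H_+(u).
\]
By the second expression, $G$ is holomorphic except at $a$, and
$G(u)=R(u)+O(u^d)$ at $0$.

On the half-plane $\operatorname{Re}u\le a/2$ we have $|u/(u-a)|\le1$. Using the
first expression for $|u|\ge\rho$ and the second for $|u|\le\rho$, we find
$|G|\le2e^{-s}$ on that half-plane.

Define $\tau_t$ by $G(z-1)=\sum_t\tau_tz^t$, which converges for
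$|z|<1+4\lambda$. Cauchy's estimate on the circle $|z|=1+2\lambda$ gives
$|\tau_t|\le2e^{-s}(1+2\lambda)^{-t}\le2e^{-s}e^{-3\lambda t/2}$. The first
claim follows because $1-e^{-\lambda/2}\ge\lambda/4$. For $s<j<d$,
differentiating $j$ times at $z=1$ gives
$\sum_t\tau_t(t)_j=R^{(j)}(0)=(r)_j$.
\end{proof}

\subsection{Sharing and Shuffling}

Let $\Pi=(Y_0,Y_1)$ be a problem on $\Sigma^N$, let $r>s\ge1$ be integers, and
put $N'=4rN$. Take a prime field $\F$ with $|\F|>\max(|\Sigma|,N'^3)$, and
regard $\Sigma$ as a subset of $\F$. Let
$U=[N]\times(\F\setminus\{0\})\times\F$ and $\Sigma'=U\cup\{\bot\}$.

We encode $x\in\Sigma^N$ with Shamir's scheme~\cite{Sha79}. For each $i$, choose
a polynomial $g_i$ over $\F$ of degree at most $s$ with $g_i(0)=x_i$, and form
the \emph{shares} $(i,a,g_i(a))$ for $r$ distinct nonzero points $a$. An
\emph{encoding} of $x$ is any string in $\Sigma'^{N'}$ that contains $rN$ shares
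obtained in this way, once each, and $\bot$ elsewhere. As $r>s$, an encoding
determines $x$. Let $\Pi'=(Y_0',Y_1')$ consist of the encodings of the members
of $Y_0$ and $Y_1$.

\begin{lemma}\label{lem:round}
\emph{(a)} If $\Pi$ has $(h,\gamma)$-certificates, then $\Pi'$ has
$(rh,\gamma(1-s/r))$-certificates.

\emph{(b)} Suppose that $s^2\ge r$, $s\ge3\ln N'$ and
$(\ln N')/N'\le\eta\le1/500$. If a function of degree at most $\eta N'$
separates $\Pi'$ with margin $\xi>5/N'$, then a function of degree at most
$4000(\eta r/s)^2N$ separates $\Pi$ with margin $\xi-5/N'$.
\end{lemma}
\begin{proof}
(a) Let $T$ be a certificate for $x\in Y_1$. In an encoding of $x$, take the
$rh$ positions that hold shares with index $i\in T$. Consider an encoding of
$x'\in Y_0$. If $x_i\ne x_i'$, the two polynomials used for $i$ agree on at most
$s$ points. So at least $r-s$ of the chosen shares with index $i$ occur nowhere
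in the second encoding. There are at least $\gamma h$ such $i\in T$.

(b) Let $P$ be obtained from the separating function by Lemma~\ref{lem:growth}.
Apply Lemma~\ref{lem:tau} with $\lambda=6\eta$ and
$d=\lfloor s^2/(500\eta r)\rfloor\ge1$, and put $\nu_t=\one[t=r]-\tau_t$.

For $x\in\Sigma^N$ and $\mathbf t\in\mathbb N^N$, form a random multiset $X$ as
follows. Independently for each $i$, choose $g_i$ uniformly among the
polynomials of degree at most $s$ with $g_i(0)=x_i$. Then add the shares
$(i,a,g_i(a))$ for $t_i$ independent uniform nonzero points $a$. Let
$P_x(\mathbf t)=\E\,P(X)$ and
\[
  q(x)=\sum_{\mathbf t\in\mathbb N^N}\nu_{t_1}\cdots\nu_{t_N}\,P_x(\mathbf t).
\]
The sum converges absolutely, since $P_x$ grows polynomially and $\nu$ decays
exponentially.

\emph{The degree of $q$.} Consider a term $M_{\mathbf m}$ of $P$. Let $j_i$ be
the sum of $m_u$ over the shares $u$ with index $i$. Let $\pi_i(x_i)$ be the
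probability that $g_i(a)=c$ for all $(i,a,c)$ with $m_{(i,a,c)}>0$. By the
formula for the factorial moments of a multinomial distribution, the term
contributes to $q(x)$ a constant multiple of
\[
  \prod_{i=1}^N\Big(\sum_t\nu_t\,(t)_{j_i}\Big)
  \frac{\pi_i(x_i)}{(|\F|-1)^{j_i}} .
\]
If $j_i\le s$, then $\pi_i$ is constant, because the values of $g_i$ at any $s$
distinct nonzero points are independent and uniform. If $s<j_i<d$, the $i$-th
factor vanishes. So the product can depend on $x_i$ only if $j_i\ge d$. As
$\sum_ij_i\le\eta N'$ and $d\ge s^2/(1000\eta r)$, the degree of $q$ is at most
$\eta N'/d\le4000(\eta r/s)^2N$.

\emph{The values of $q$.} Let $\zeta=\sum_t|\tau_t|e^{\lambda t}$. From
$\eta\ge1/N'$ and $e^{-s}\le N'^{-3}$ we get $\zeta\le4/(3N'^2)$. Hence
$N\zeta\le1/(3N')$ and $(1+\zeta)^N\le1+1/(2N')$. Put $\mathbf r=(r,\dots,r)$
and write $\prod_i\nu_{t_i}=\one[\mathbf t=\mathbf r]+\mu_{\mathbf t}$.
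Expanding the product gives
\[
  \sum_{\mathbf t}|\mu_{\mathbf t}|\le(1+\zeta)^N-1\le\frac1{2N'},
  \qquad
  \sum_{\mathbf t}|\mu_{\mathbf t}|e^{\lambda|\mathbf t|}
  \le(e^{\lambda r}+\zeta)^N\le2e^{\lambda N'/4}.
\]
By Lemma~\ref{lem:growth}, $|P_x(\mathbf t)|\le1$ if $|\mathbf t|\le N'$.
Otherwise
$|P_x(\mathbf t)|\le e^{\lambda|\mathbf t|/2}\le
e^{\lambda|\mathbf t|-\lambda N'/2}$. Therefore, for every $x$,
\[
  |q(x)-P_x(\mathbf r)|\le\frac1{2N'}+2e^{-\lambda N'/4}
  \le\frac1{2N'}+\frac{2}{N'^{3/2}}\le\frac2{N'} .
\]
In particular $|q|\le1+2/N'$.

For $\mathbf t=\mathbf r$, a placement of $X$ is an encoding of $x$ unless some
point is drawn twice for the same $i$. This has probability at most
$Nr^2/(|\F|-1)\le1/(2N')$. So $P_x(\mathbf r)\ge\xi-1/N'$ on $Y_1$, and
$P_x(\mathbf r)\le-\xi+1/N'$ on $Y_0$. It follows that $q/(1+2/N')$ separates
$\Pi$ with margin $\xi-5/N'$.
\end{proof}

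\subsection{Iterating the Construction}

\begin{proposition}\label{prop:hard}
For every sufficiently large integer $M$ there is a problem on some $\Sigma^N$
with $(h,\frac12)$-certificates, $h$ odd, such that
\[
  M/2\le N/h\le M,\qquad h\log(N|\Sigma|)\le\exp\big(O((\log\log M)^2)\big),
\]
and no function of degree at most $2^{-21}N$ separates it with margin $1/160$.
\end{proposition}
\begin{proof}
Let $L=\lceil\log M\rceil$, $J=\lceil\log L\rceil$ and $r=2^{22}L^5+1$. Thus
$L\le2^J<2L$. Let $\Pi_J$ be the problem on binary strings of length
$N_J=\lfloor M/4^J\rfloor$ in which $Y_0$ and $Y_1$ consist of the strings that
begin with $0$ and with $1$. It has $(1,1)$-certificates. For $i=J-1,\dots,0$,
obtain $\Pi_i$ from $\Pi_{i+1}$ by one round with parameters $r$ and
$s_i=\lceil r/2^{i+3}\rceil$, using the smallest admissible field. The length of
$\Pi_i$ is $N_i=4rN_{i+1}$. We show that $\Pi_0$ is as required, with $N=N_0$
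and $h=r^J$.

\emph{Size.} We have $N/h=4^JN_J\in[M/2,M]$ and $\ln N\le L+J\ln r\le2L$. By
Bertrand's postulate, each round at most cubes $\max(|\Sigma|,N^3)$. So the
final alphabet satisfies $\log|\Sigma|\le3^{J+1}\log N$, and
$h\log(N|\Sigma|)=\exp(O(\log^2L))$. By Lemma~\ref{lem:round}(a), the
certificates have
$\gamma\ge1-\sum_is_i/r\ge\frac34-J/r\ge\frac12$.

\emph{Degree.} Put $\eta_i=2^{-20-2i-2^i}$, so that $\eta_0=2^{-21}$. Let $i<J$.
Then $s_i\ge r/(8L)$, which gives $s_i^2\ge r$ and $s_i\ge6L\ge3\ln N_i$. Also
$2^i\le L-1$, so $\eta_i\ge2^{-20}/(L^2M)$. Since $N_i\ge4rN_J\ge rM/(2L^2)$, we
get $\eta_iN_i\ge2L\ge\ln N_i$. Thus Lemma~\ref{lem:round}(b) applies with
$\eta=\eta_i$, and
\[
  4000(\eta_ir/s_i)^2\le2^{12}\,4^{i+3}\eta_i^2=\eta_{i+1}.
\]
Suppose that $\Pi_0$ is separated with margin $1/160$ in degree at most
$\eta_0N_0$. Applying the lemma $J$ times, we separate $\Pi_J$ with margin at
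least $1/160-5J/(4r)>0$, in degree at most $\eta_JN_J<2^{-L}M\le1$. The
separating function is then constant, which is impossible.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\paragraph{Overview.} We now turn a problem with certificates into a family of
networks. Each possible certificate becomes a candidate influencer. The input is
stored in the sizes of groups of indistinguishable people, where an MLN can
access it only through a polynomial. The factor $\log n$ comes from replacing
each symbol with a long codeword. The exponent $2$ comes from choosing the group
sizes so that a certificate shifts a normalized degree by about $\sqrt{h/N}$,
although it occupies only an $h/N$ fraction of the input.

Fix a problem $\Pi$ on $\Sigma^N$, $N\ge2$, that has $(h,\gamma)$-certificates
with $h$ odd and $\gamma>0$. Assume that
\begin{equation}\label{eq:size}
  \log n\ge300\,h\log(N|\Sigma|).
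\end{equation}
Let $b$ be the largest multiple of $3$ with $10hb\le\log n$. Then
$b\ge(\log n)/(20h)\ge15\log(N|\Sigma|)\ge30$.

\paragraph{Encoding the Symbols.} There are linear codes
$C_0\subset C_1\subset\F_2^b$ of dimensions $b/3$ and $2b/3$ such that both
$C_1$ and $C_0^\perp$ have minimum distance greater than $b/20$. Indeed, for a
uniformly random nested pair, each of $C_1$ and $C_0^\perp$ contains a given
nonzero vector with probability at most $2^{-b/3}$. At most $2^{0.29b}$ vectors
have weight at most $b/20$, and $2\cdot2^{0.29b-b/3}<1$.

Assign to the symbols $v\in\Sigma$ distinct cosets $G_v$ of $C_0$ in $C_1$,
written as subsets of $\{\pm1\}^b$. Words from different cosets differ in more
than $b/20$ places. Any $b/20$ or fewer coordinates of a random word of $G_v$
are independent and uniform. A matrix $y\in\{\pm1\}^{N\times b}$
\emph{represents} $x\in\Sigma^N$ if its $i$-th row lies in $G_{x_i}$ for every
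$i$.

A \emph{candidate} is a pair $(T,u)$, where $T$ is a certificate for some
$x\in Y_1$ and $u\in\{\pm1\}^{T\times b}$ is the restriction of a matrix that
represents $x$. For arbitrary $y\in\{\pm1\}^{N\times b}$, put
\[
  \cor_{T,u}(y)=\frac1{hb}\sum_{i\in T}\sum_{j=1}^bu_{ij}y_{ij},
  \qquad f(y)=\max_{(T,u)}\cor_{T,u}(y)\in[-1,1].
\]
If $y$ represents a member of $Y_0$, it disagrees with each candidate in at
least $\gamma hb/20$ entries. Hence
\begin{equation}\label{eq:gap}
  f(y)=1\ \text{ if $y$ represents some $x\in Y_1$},\qquad
  f(y)\le1-\frac\gamma{10}\ \text{ if $y$ represents some $x\in Y_0$}.
\end{equation}

\paragraph{The Networks.} Let $Z$ be a list of at most $(2N)^{h+2}$ vectors in
$\{\pm1\}^N$ such that any $h+2$ or fewer coordinates of a random entry are
independent and uniform. To obtain one, evaluate all polynomials of degree at
most $h+1$ at $N$ points of the field with $2^{\lceil\log N\rceil}$ elements,
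and keep one bit of each value. Put
\[
  A=\lceil\sqrt N\,\rceil,\qquad \Lambda=1+A^2+N,\qquad
  K=\Big\lfloor\frac{n}{2b|Z|\Lambda}\Big\rfloor .
\]
By the choice of $b$, the number of candidates and the number $b|Z|$ are both at
most $2^{2hb}\le n^{1/5}$. Likewise, $\Lambda$ and $Nb$ are at most
$2^b\le n^{1/10}$. In particular $K\ge Nb$.

For $y\in\{\pm1\}^{N\times b}$, the world $\omega_y$ contains one person for
each candidate. For each $j\in[b]$ and each entry $z$ of $Z$, it also contains a
\emph{group} $(j,z)$ of
\[
  m_{j,z}(y)=K\Big(1+\Big(A+\sum_{i=1}^Ny_{ij}z_i\Big)^2\Big)
\]
people. The candidate $(T,u)$ knows every member of the group $(j,z)$ if
$\sum_{i\in T}u_{ij}z_i>0$. There are no other edges. By pairwise independence,
the groups have $n'=Kb|Z|\Lambda$ members in all. This number lies in
$[n/4,n/2]$ and does not depend on $y$. We add isolated people to reach size
$n$.

\begin{lemma}\label{lem:degree}
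There is a number $\kappa\ge\frac1{42}\sqrt{h/N}$ such that
$Q_{\omega_y}(\infl)=\frac{n'}{2n}+\kappa f(y)$ for all
$y\in\{\pm1\}^{N\times b}$.
\end{lemma}
\begin{proof}
Fix a candidate $(T,u)$. Let $\sigma_j(z)\in\{\pm1\}$ be the sign of
$\sum_{i\in T}u_{ij}z_i$, which is nonzero because $h$ is odd. The candidate has
out-degree
\[
  \sum_{j,z}m_{j,z}(y)\frac{1+\sigma_j(z)}2
  =\frac{n'}2+\frac{K|Z|}2\sum_{j}
  \E_z\Big[\sigma_j(z)\Big(1+\Big(A+\sum_iy_{ij}z_i\Big)^2\Big)\Big].
\]
After expanding the square, each term depends on at most $h+2$ coordinates of
$z$, so we may take $z$ uniform in $\{\pm1\}^N$. As $\sigma_j$ is an odd
function, only the linear part of the square contributes. We have
$\E[\sigma_jz_i]=0$ for $i\notin T$, and $\E[\sigma_jz_i]=u_{ij}\beta/h$ for
$i\in T$, where $\beta=\E|z_1+\dots+z_h|$. So the out-degree equals
\[
  \frac{n'}2+n'\,\frac{A\beta}{\Lambda}\,\cor_{T,u}(y).
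\]
Only candidates know anyone, so the identity holds with
$\kappa=n'A\beta/(n\Lambda)$. The sum $z_1+\dots+z_h$ has second moment $h$ and
fourth moment at most $3h^2$, so H\"older's inequality gives
$\beta\ge\sqrt{h/3}$. With $\Lambda\le3A^2$, $A\le2\sqrt N$ and $n'\ge n/4$, we
get $\kappa\ge\sqrt{h/N}/(24\sqrt3)$.
\end{proof}

\paragraph{Correctness.} It remains to extract a separating function from an
accurate MLN.

\begin{lemma}\label{lem:embed}
Suppose that \eqref{eq:size} holds, that $D\le N$, and that no function of
degree less than $D$ separates $\Pi$ with margin $\gamma/80$. If
$\varepsilon\le\gamma\sqrt{h/N}/2000$, then
$k_{\infl}(n,\varepsilon)\ge D\log n/(800h)$.
\end{lemma}
\begin{proof}
Suppose that $\Psi$ has $k<Db/40$ variables and error at most $\varepsilon$ on
all the worlds $\omega_y$. Every group has at least $K\ge Nb\ge k$ members, and
the worlds differ only in the group sizes, which are quadratic in $y$. By
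Lemma~\ref{lem:twins},
\[
  P(y)=\frac1\kappa\Big(E_\Psi(\omega_y)-\frac{n'}{2n}\Big)
\]
is a polynomial of degree at most $2k$ on $\{\pm1\}^{N\times b}$. We take it to
be multilinear. By Lemma~\ref{lem:degree},
$|P-f|\le\varepsilon/\kappa\le\gamma/40$.

For $x\in\Sigma^N$, let $p(x)$ be the average of $P$ over all matrices that
represent $x$. The rows of a random such matrix are independent. So the average
of a monomial can depend on $x_i$ only if the monomial has more than $b/20$
variables in row $i$. Hence $p$ has degree at most $40k/b<D$.

We have $|p|\le1+\gamma/40$ everywhere. By~\eqref{eq:gap}, $p\ge1-\gamma/40$ on
$Y_1$ and $p\le1-3\gamma/40$ on $Y_0$. Thus $(p-1+\gamma/20)/2$ separates $\Pi$
with margin $\gamma/80$, a contradiction. It follows that
$k_{\infl}(n,\varepsilon)\ge Db/40\ge D\log n/(800h)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
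There are absolute constants $c,C>0$ such that, whenever $0<\varepsilon\le c$
and $\log n\ge\exp\big(C(\log\log\frac1\varepsilon)^2\big)$,
\[
  c\,\frac{\log n}{\varepsilon^2}\;\le\;k_{\infl}(n,\varepsilon)\;\le\;
  C\,\frac{\log n}{\varepsilon^2}.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take the
problem of Proposition~\ref{prop:hard} with
$M=\lfloor(4000\varepsilon)^{-2}\rfloor$. Then $\sqrt{h/N}\ge4000\varepsilon$,
and \eqref{eq:size} holds if $C$ is large enough. Lemma~\ref{lem:embed}, with
$\gamma=\frac12$ and $D=2^{-21}N$, gives
$k_{\infl}(n,\varepsilon)\ge2^{-22}M\log n/800$.
\end{proof}

By Proposition~\ref{prop:dist}, in the same range a $\delta$-approximation of
$\{(\infl,w)\}$ takes $\Theta((w/\delta)^2\log n)$ variables. By
Proposition~\ref{prop:dual}, two random networks can agree exactly on all
relational marginals with fewer than $c\,\varepsilon^{-2}\log n$ variables,
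while their expected maximum out-degrees differ by more than $2\varepsilon n$.

For polynomially small errors, we can apply Lemma~\ref{lem:embed} to a known
problem instead. Sherstov~\cite[Theorem~1.2]{She22} proves that for every
$\delta>0$ there are functions $g_N\colon\{0,1\}^N\to\{0,1\}$, $N\ge1$, computed
by DNF formulas of constant width, such that every polynomial within
$\frac12-\frac1N$ of $g_N$ has degree $\Omega(N^{1-\delta})$.

\begin{theorem}\label{thm:poly}
For every $\delta\in(0,1)$ there is $c>0$ such that
$k_{\infl}(n,\varepsilon)\ge c\,\varepsilon^{-2+2\delta}\log n$ whenever
$n^{-c}\le\varepsilon\le c$.
\end{theorem}
\begin{proof}
Let the odd constant $h$ bound the width, and put
$N=\lfloor(2000h\varepsilon)^{-2}\rfloor$. The problem
$(g_N^{-1}(0),g_N^{-1}(1))$ has $(h,1/h)$-certificates, obtained by padding the
variable set of a satisfied term. If $p$ separates it with margin $1/(80h)$ and
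$N\ge160h$, then $(1+p)/2$ is within $\frac12-\frac1N$ of $g_N$. For small
enough $c$ we have both $N\ge160h$ and \eqref{eq:size}. So
Lemma~\ref{lem:embed} applies with $D=\Omega(N^{1-\delta})$.
\end{proof}

\section{On QMLNs Restricted to Sparse Networks}\label{sec:sparse}

Background knowledge may exclude the worlds used above. Let $\mathcal C$ be a
class of finite simple graphs, viewed as worlds over $\{\knows\}$, that is
closed under isomorphism and subgraphs. Define
$k^{\mathcal C}_\alpha(n,\varepsilon)$ like $k_\alpha(n,\varepsilon)$, but
require accuracy only on the worlds in $\mathcal C$.

The \emph{$r$-subdivision} of a graph replaces each edge by a path with $r$
inner vertices. The class $\mathcal C$ is \emph{nowhere dense}~\cite{NO11} if
there is no $r\ge1$ for which it contains the $r$-subdivisions of all complete
graphs. Planar graphs and graphs of degree at most a fixed bound are examples.
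We use the following result of Adler and Adler~\cite{AA14}. If $\mathcal C$ is
nowhere dense, then for each first-order formula $\theta(x;\mathbf z)$ the set
systems
\[
  \big\{\{a:\omega\models\theta(a;\mathbf c)\}:
  \mathbf c\text{ a tuple in }\omega\big\},\qquad\omega\in\mathcal C,
\]
have bounded VC dimension.

\begin{theorem}\label{thm:sparse}
If $\mathcal C$ is nowhere dense, then
$\sup_nk^{\mathcal C}_\alpha(n,\varepsilon)<\infty$ for every quantified
sentence $\alpha$ and every $\varepsilon>0$. Otherwise, there is a sentence
$\alpha=\exists x\foralls y\colon\varphi(x,y)$ such that
Theorems~\ref{thm:main} and~\ref{thm:poly} hold for $k^{\mathcal C}_\alpha$,
with constants that may depend on $\mathcal C$.
\end{theorem}
\begin{proof}
Let $\mathcal C$ be nowhere dense. In the notation of Section~\ref{sec:upper},
let $e_i(\ell)$ be the supremum over $\omega\in\mathcal C$ of $\E\dev_i(S)$, for
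samples of length $\ell$. By~\eqref{eq:dev}, it suffices to show that
$e_i(\ell)\to0$ as $\ell\to\infty$. We use downward induction on $i$.

Given $\delta>0$, choose $\ell_0$ with $\sum_{j>i}e_j(\ell_0)\le\delta$.
By~\eqref{eq:dev}, every $\omega\in\mathcal C$ has a tuple $S_0$ of length
$\ell_0$ with $\|f_i^{S_0}-f_i\|_\infty\le\delta$. The function
$f_i^{S_0}(\mathbf a,\cdot)$ is the average over $c$ of the indicators of the
sets defined by $\theta_{i,c}$ with parameters $\mathbf a$ and $S_0$. These
finitely many formulas depend only on $\alpha$ and $\ell_0$, so their set
systems have bounded VC dimension on $\mathcal C$. By the Vapnik--Chervonenkis
theorem~\cite{VC71}, the expected maximum sampling error over each of these
systems tends to $0$, uniformly in $\omega$. Hence
$\limsup_\ell e_i(\ell)\le2\delta$, which completes the induction.

Now suppose that $\mathcal C$ contains the $r$-subdivisions of all complete
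graphs, where $r\ge1$. We modify the worlds $\omega_y$ of
Section~\ref{sec:lower}. Keep the candidates and the groups, and delete all
edges. Give each group a new \emph{hub}, adjacent to all its members. Whenever a
candidate knew a group, join the candidate to the hub by a new path with $r$
inner vertices. The number of vertices outside the groups does not depend on the
matrix. It is at most $(r+2)n^{2/5}$, which is at most $n/2$ for large $n$, so
we can again pad to size $n$. The resulting graph is a subgraph of an
$r$-subdivided complete graph, so it lies in $\mathcal C$.

Let $\varphi(x,y)$ say that $y$ has exactly one neighbor and is at distance
exactly $r+2$ from $x$. Each candidate is joined to half of the hubs, and each
hub has at least $K$ neighbors. So the vertices of degree one are exactly the
group members. The vertices at distance $r+1$ from a hub are exactly the
candidates joined to it. Thus $\varphi$ defines the original relation $\knows$,
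and the statistic of $\alpha$ is given by Lemma~\ref{lem:degree}. The members of
a group are still copies of one vertex, so the proof of Lemma~\ref{lem:embed}
applies unchanged. The upper bound is again Theorem~\ref{thm:upper}.
\end{proof}

Having few edges is therefore not enough. The graphs in which every subgraph has
average degree at most four include all $1$-subdivisions, and so fall under the
second case.

\section{Related Work}\label{sec:rel}

QMLNs, the influencer sentence, and the exact translation with auxiliary
predicates are due to Guti\'errez-Basulto, Jung and Ku\v{z}elka~\cite{GJK18}.
Proposition~\ref{prop:exact} makes their remark on direct expressibility
quantitative. Closest to our question is the work of Buchman and
Poole~\cite{BP15}, who ask which aggregators MLNs can represent with and without
auxiliary variables. It concerns exact representation of conditional
distributions, whereas we determine the cost of approximation. In the theory of
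graph limits, normalized MLN statistics are known as Stone
pairings~\cite{NO20}. In that language, Theorem~\ref{thm:main} gives the rate at
which linear combinations of Stone pairings approximate the maximum out-degree.

Logics with aggregation have also been studied on random structures, where one
obtains elimination and concentration results~\cite{KW23,BZ26}. These describe
typical worlds. An approximation that remains valid under arbitrary evidence
must be accurate on atypical worlds too.

Theorem~\ref{thm:upper} adapts a standard argument~\cite{Bab85}.
Diehl~\cite{Die07} proved lower bounds for black-box ways of swapping Arthur and
Merlin. Such bounds concern protocols, and do not cover signed weights.

Our lower bound follows the symmetrization method of Minsky and
Papert~\cite{MP69}. Section~\ref{sec:hard} owes its plan to Bun and
Thaler~\cite{BT17} and Sherstov~\cite{She22}: present the input as an unordered
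list, control the mass that a signed measure puts on overlong lists (see
also~\cite{RS10}), and iterate. These papers obtain degree $N^{1-\delta}$ for
every $\delta>0$, which leads to Theorem~\ref{thm:poly}. The exact order in
Theorem~\ref{thm:main} uses linear degree together with a constant $\gamma$,
which is what Lemmas~\ref{lem:tau} and~\ref{lem:round} provide. Jayaram, Lin,
Mirrokni and Woodruff~\cite{JLMW26} have already used Sherstov's formulas for a
related purpose, namely near-optimal dimension lower bounds for embeddings of
maximum inner product similarity. Splitting secrets into shares and shuffling
them appears in~\cite{IKOS06}, the link between secret sharing and approximate
degree in~\cite{BIVW16}, and hiding a symbol in a coset of a linear code
in~\cite{OW84}.

\section{Discussion and Future Work}\label{sec:con}

With auxiliary predicates, an MLN expresses the influencer statistic exactly
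with a constant number of variables. Without them, exactness takes linearly many
variables, and accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2}\log n)$. On
large domains, the simplest sentence that separates QMLNs from MLNs is thus, up
to a constant factor, as expensive as any other fixed sentence.

Two limitations remain. First, our constants are far from practical, and we have
the exact order only in the range of Theorem~\ref{thm:main}. For polynomially
small $\varepsilon$, Theorem~\ref{thm:poly} leaves an arbitrarily small gap in
the exponent, and we do not know at which accuracy the cost becomes linear in
$n$. Second, our lower bounds concern accuracy on every world. They say nothing
about total variation distance, which ignores worlds of negligible probability.
It would be interesting to determine the number of variables needed for that
weaker goal when the weights grow with $n$, so that influencers appear in
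typical worlds.

\end{document}
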